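\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb R}
\newcommand{\symm}{\mathbb S}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\fro}{{\mathsf F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\Shat}{\widehat S}
\newcommand{\Xt}{\widetilde X}
\newcommand{\St}{\widetilde S}
\DeclareMathOperator{\tr}{tr}
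\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}

\title{A cube-root law for detecting strict complementarity\\
with the primal--dual hybrid gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal--dual hybrid gradient (PDHG) method for semidefinite programming
(SDP) converges linearly when its limit is strictly complementary.
In computations, this hypothesis is checked through the smallest absolute
eigenvalue of the matrix that PDHG projects onto the cone.
We ask how reliable this check is.
Without strict complementarity, the iterates can converge as slowly as
$k^{-1/(2^{n-1}-2)}$, where $n$ is the matrix order.
We prove that the eigenvalue is nevertheless within $O(\delta^{1/3})$ of its
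limit on every SDP with a KKT point, where $\delta$ is the fixed-point
residual.  For the $j$th smallest absolute eigenvalue, $j\ge2$, the exponent
is $2^{-j}$.  We then determine the decay in terms of the iteration count.
If the primal and dual ranks of the limit add up to $n-d<n$, then the
smallest absolute eigenvalue, averaged over iterations $k$ to $2k$, is
$O(k^{-1/(3-2^{2-d})})$.
Finally, we construct PDHG sequences showing that all these exponents are
optimal.  The results also hold for ADMM.
\end{abstract}

\section{Introduction}

Strict complementarity is a standard hypothesis in the local analysis of
algorithms for semidefinite programming.  It is a property of an exact
solution, whereas an algorithm returns only approximate ones.
This paper studies how quickly the iterates of the primal--dual hybrid
gradient (PDHG) algorithm reveal whether the hypothesis holds.

The problem data are $C\in\symm^n$, $b\in\reals^m$, and a linear map
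$\cA\colon\symm^n\to\reals^m$ on the space of real symmetric matrices of
order $n$.  They define the semidefinite programs (SDPs)
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize} & \ip{C}{X}\\
\text{subject to} & \cA X=b,\;\; X\succeq0,
\end{array}
\qquad\qquad
\begin{array}{ll}
\text{maximize} & b^\tran y\\
\text{subject to} & \cA^\ast y+S=C,\;\; S\succeq0 .
\end{array}
\end{equation}
With $\Pi_+$ the projection onto the positive semidefinite cone,
PDHG \cite{CP11} iterates
\begin{equation}\label{eq:pdhg}
Z_k=X_k-\tau(C-\cA^\ast y_k),\qquad
X_{k+1}=\Pi_+(Z_k),\qquad
y_{k+1}=y_k+\sigma\big(b-\cA(2X_{k+1}-X_k)\big).
\end{equation}
The iterates converge to a KKT point $(X_\star,y_\star,S_\star)$.
This point is strictly complementary exactly when
$Z_\star=X_\star-\tau S_\star$ is nonsingular.

Jiang \cite{Jia26} proved that PDHG converges linearly if $Z_\star$ is
nonsingular.  The experiments in \cite[Section~8]{Jia26} check this
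hypothesis by reporting the smallest absolute eigenvalue $\gamma_1(Z_k)$ of
the final iterate, which the projection step computes anyway.
There is good reason to doubt such a check.
If $Z_\star$ is singular, a point with residual $\delta$ can be at distance
about $\delta^{2^{-n}}$ from the solution set \cite{Stu00}.
Weyl's inequality then allows $\gamma_1(Z_k)$ to look like a positive
constant at every attainable accuracy.
On the other hand, the sublinear $3\times3$ example in
\cite[Section~6 and Appendix~A]{Jia26} has error $\Theta(k^{-1/2})$ while
$\gamma_1(Z_k)=\Theta(k^{-1})$.  This raises the following question.
\begin{quote}
Does $\gamma_1(Z_k)$ converge with an exponent that is independent of the
SDP, however slowly $Z_k$ itself converges?
\end{quote}
We show that it does, and that the best such exponent is $1/3$.

\paragraph{Contributions.}
Let $\gamma_j(Z)$ be the $j$th smallest absolute eigenvalue of $Z$, let
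$\delta_k$ be the fixed-point residual of PDHG, and let
$d=n-\rank X_\star-\rank S_\star$.
We assume neither strict feasibility nor uniqueness of solutions.
The constants below depend on the instance and on the starting point.
\begin{itemize}
\item \textit{A cube-root law for the last iterate.}
Every PDHG sequence satisfies
\[
|\gamma_1(Z_k)-\gamma_1(Z_\star)|=O(\delta_k^{1/3}),\qquad
|\gamma_j(Z_k)-\gamma_j(Z_\star)|=O(\delta_k^{1/2^j})\quad(j\ge2).
\]
Hence, for any fixed $\beta\in(0,1/3)$, the test
$\gamma_1(Z_k)>\delta_k^\beta$ eventually decides strict complementarity
of the limit correctly on every SDP.

\item \textit{Exact exponents in the iteration count.}
For $1\le j\le d$, the average of $\gamma_j(Z_i)$ over $k\le i<2k$ is
$O(k^{-\theta_{j,d}})$, where
\begin{equation}\label{eq:theta}
\theta_{1,d}=\frac1{3-2^{2-d}},\qquad
\theta_{j,d}=\frac1{2^j-2^{j-d}}\quad(j\ge2).
\end{equation}
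The exponents $\theta_{1,d}=1,\frac12,\frac25,\frac4{11},\ldots$ decrease
to $1/3$.  In contrast, the worst-case exponent for the iterates is
$1/(2^{d+1}-2)$.

\item \textit{Matching examples.}
For all $j\le d$, we construct an SDP of order $d+2$ on which
$\gamma_j(Z_k)=\Theta(k^{-\theta_{j,d}})$, for all admissible stepsizes and
an open set of starting points.
The same examples show that the exponents $1/3$ and $2^{-j}$ cannot be
increased, and that the test above fails for every $\beta>1/3$.
\end{itemize}

\paragraph{Outline.}
Sections~\ref{sec:related} and~\ref{sec:prelim} contain related work and
preliminaries.  Section~\ref{sec:static} bounds eigenvalues at approximate
KKT points, and Section~\ref{sec:pdhg} proves the upper bounds for PDHG.
Section~\ref{sec:examples} describes the matching examples, whose analysis is
in Appendix~\ref{app}.  Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

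\paragraph{PDHG and ADMM for SDP.}
Linear convergence to a strictly complementary limit was proved for the
alternating direction method of multipliers (ADMM) in \cite{KJY25}, for PDHG
in \cite{Jia26}, and for more general cones in \cite{DLY26}.
Kang and Yang \cite{KY26} model the slow phases of ADMM on problems that have
a strictly complementary solution.  For such problems, Ding and Yang
\cite{DY26} design a Bregman variant of PDHG that keeps
$\lambda_{\min}(X_k+S_k)$ bounded away from zero.
Our subject is the opposite case, in which this eigenvalue tends to zero.

\paragraph{Error bounds.}
Sturm \cite{Stu00} bounded the distance to the solution set of a linear
matrix inequality by a power of the residual.  The exponent is halved by each
step of facial reduction, and this loss is unavoidable;
see \cite{Pat26,NLL26} for recent work.
Such H\"older bounds yield sublinear rates for averaged iterations
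\cite{BLT17}, again with exponentially small exponents in the worst case.

\paragraph{Vanishing eigenvalues.}
The closest results concern the eigenvalues of $X$ and $S$ separately.
Mohammad-Nezhad and Terlaky \cite[Theorem~3.8]{MT20} show that the vanishing
eigenvalues on the central path are $O(\mu^{2^{1-n}})$, and use this to
identify the optimal partition.
Sturm's proof gives bounds of order
$\epsilon,\epsilon^{1/2},\epsilon^{1/4},\ldots$ on successive diagonal blocks
of a matrix with residual $\epsilon$.
Sremac, Woerdeman, and Wolkowicz \cite{SWW21} turn these into eigenvalue
bounds and rank estimates.
To bound $\gamma_1$, one needs a direction in which \emph{both} $X$ and $S$
are small.  A dimension count based on the block bounds provides one only
with an exponent of about $2^{-n/2}$ in the worst case.
We are not aware of an earlier bound whose exponent is independent of the
instance.  The idea of comparing a vanishing quantity with a fractional power
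of the residual comes from active-set identification \cite{FFK98}.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and recalls the properties of PDHG that we use.

\subsection{Notation}

We use the trace inner product and the Frobenius norm on $\symm^n$, and the
induced Euclidean norm on product spaces.  Let $[n]=\{1,\ldots,n\}$, and let
$e_i$ be the $i$th unit vector.
The numbers $\gamma_1(Z)\le\cdots\le\gamma_n(Z)$ are the singular values of
$Z$, so $|\gamma_j(Z)-\gamma_j(Z')|\le\|Z-Z'\|_\fro$ by Weyl's inequality.
A matrix is \emph{supported on} an index set $J$ if it vanishes outside
$J\times J$, and \emph{positive definite on} $J$ if its $J\times J$ block is
positive definite.
The letter $c$ denotes a positive constant that may change from line to line.
It may depend on the data, the stepsizes, and the bounded set or PDHG
sequence under discussion, but never on $k$ or $\mu$.

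\subsection{Problem setting}

The following assumption is in force throughout.
\begin{assumption}\label{asp}
The map $\cA$ is surjective, the pair \eqref{eq:sdp} has a KKT point, and the
stepsizes $\tau,\sigma>0$ satisfy $\tau\sigma\|\cA\|^2\le1$.
\end{assumption}

By a \emph{triple} we mean a point $\zeta=(X,y,S)$ with $X,S\succeq0$.
We write $z=(X,y)$ and
\[
f(\zeta)=(C-\cA^\ast y-S,\;\cA X-b).
\]
The KKT set $\Omega_\star$ consists of the triples with $f(\zeta)=0$ and
$\ip XS=0$, and $\cZ_\star$ is its image under $\zeta\mapsto z$.
Since $\ip{f(\zeta)-f(\zeta')}{z-z'}=-\ip{X-X'}{S-S'}$, any two triples
satisfy
\begin{equation}\label{eq:cross}
\ip{X}{S'}+\ip{X'}{S}
=\ip XS+\ip{X'}{S'}+\ip{f(\zeta)-f(\zeta')}{z-z'}.
\end{equation}

\subsection{Basic properties of PDHG}

Let
\[
P=\begin{bmatrix}\tau^{-1}\mathrm{Id}&\cA^\ast\\ \cA&\sigma^{-1}I\end{bmatrix}
\succeq0,\qquad \ip{z}{z'}_P=\ip{z}{Pz'},\qquad \|z\|_P^2=\ip zz_P,
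\]
and let $R$ be the map $z_k\mapsto z_{k+1}$ defined by \eqref{eq:pdhg}.
We use three known facts; see \cite[Sections~3.3 and~4.2]{Jia26} and
\cite{CP11,BCLN22}.  Every PDHG sequence converges to some
$z_\star\in\cZ_\star$, and, for all $z,z'$ and all $\bar z\in\cZ_\star$,
\begin{equation}\label{eq:fejer}
\|Rz-\bar z\|_P^2+\|z-Rz\|_P^2\le\|z-\bar z\|_P^2,\qquad
\|Rz-Rz'\|\le c\|z-z'\|_P .
\end{equation}
Define the fixed-point residual and the error by
\[
\delta_k=\|z_{k+1}-z_k\|_P,\qquad h_k=\|z_k-z_\star\|_P .
\]
By \eqref{eq:fejer}, $h_k$ is nonincreasing, and
$\|z_\star-\bar z\|_P\le\|z_k-\bar z\|_P$ for all $\bar z\in\cZ_\star$.
Also, $Z_k-Z_\star$ is the first block of $\tau P(z_k-z_\star)$.  Hence
\begin{equation}\label{eq:h}
\sum_{i\ge k}\delta_i^2\le h_k^2,\qquad
h_k\le c\dist(z_k,\cZ_\star),\qquad
\|Z_k-Z_\star\|_\fro\le ch_k .
\end{equation}

As in \cite[Proposition~7.1]{Jia26}, let
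$\Shat_{k+1}=\tau^{-1}\Pi_+(-Z_k)=\tau^{-1}(X_{k+1}-Z_k)$.
The triples $\zeta_k=(X_k,y_k,\Shat_k)$, $k\ge1$, converge to
$\zeta_\star=(X_\star,y_\star,S_\star)$, and \eqref{eq:pdhg} gives
\begin{equation}\label{eq:triple}
\ip{X_{k+1}}{\Shat_{k+1}}=0,\qquad
f(\zeta_{k+1})=P(z_k-z_{k+1}),\qquad
\gamma_j(Z_k)=\gamma_j(X_{k+1}+\tau\Shat_{k+1}).
\end{equation}
In particular, $\|f(\zeta_{k+1})\|\le c\delta_k$ and
$\gamma_j(Z_k)\le(1+\tau)\gamma_j(X_{k+1}+\Shat_{k+1})$.

If $\cA\cA^\ast=I$ and $\tau\sigma=1$, then $Z_k$ is the Douglas--Rachford
sequence of ADMM \cite{OV20}, and
$\delta_k=\tau^{-1/2}\|Z_{k+1}-Z_k\|_\fro$.
Orthonormalizing the constraints does not change this sequence, so all our
results apply to ADMM.

\section{Eigenvalues at approximate KKT points}\label{sec:static}

This section does not involve the algorithm.
We compare an approximate KKT point with a point on a central path, where the
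eigenvalues of $X$ and $S$ come in pairs of order $\mu^w$ and $\mu^{1-w}$.
We then show that, unless a strictly complementary solution exists,
some exponent $w$ lies in $[1/3,2/3]$.

\subsection{A comparison path}

Fix $(\bar X,\bar y,\bar S)\in\Omega_\star$.
For $\mu\in(0,1]$, the pair \eqref{eq:sdp} with data $b+\mu\cA I$ and
$C+\mu I$ has the strictly feasible point
$(\bar X+\mu I,\bar y,\bar S+\mu I)$.
By existence and uniqueness of the central path of a strictly feasible pair
\cite{dK02}, there is a unique triple $\zeta(\mu)$ with
\[
\cA X(\mu)=b+\mu\cA I,\qquad \cA^\ast y(\mu)+S(\mu)=C+\mu I,\qquad
X(\mu)S(\mu)=\mu I .
\]
This is an infeasible central path as in \cite{PS98}, and
$f(\zeta(\mu))=\mu(-I,\cA I)$.
The left side of \eqref{eq:cross} is nonnegative, so applying it to
$\zeta(\mu)$ and $(\bar X,\bar y,\bar S)$ gives
$\tr(X(\mu)+S(\mu))\le2n+\tr(\bar X+\bar S)$.
Thus the path is bounded, and $c^{-1}\mu I\preceq X(\mu)\preceq cI$.

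As in \cite{HKR02,BM22}, we use that the path is semialgebraic.
As $\mu\downarrow0$, a bounded semialgebraic function of $\mu$ has a limit,
and a positive one is asymptotic to a positive multiple of a rational power
of $\mu$ \cite{BCR98}.
The next lemma is a two-sided form of Sturm's block estimate \cite{Stu00}
for this path.

\begin{lemma}\label{lem:diag}
There are exponents $w_1,\ldots,w_n\in[0,1]$ and an orthonormal basis of
$\reals^n$ in which
\[
c^{-1}\Lambda_\mu\preceq X(\mu)\preceq c\Lambda_\mu,\qquad
c^{-1}\mu\Lambda_\mu^{-1}\preceq S(\mu)\preceq c\mu\Lambda_\mu^{-1}
\qquad\text{for all }\mu\in(0,1],
\]
where $\Lambda_\mu=\diag(\mu^{w_1},\ldots,\mu^{w_n})$.
\end{lemma}
\begin{proof}
For $u\ne0$, the function $u^\tran X(\mu)u$ has exact order $\mu^{w(u)}$ for
a rational $w(u)\in[0,1]$.
Since $X(\mu)\succ0$, the sets $\{0\}\cup\{u\mid w(u)\ge a\}$ are nested
subspaces.  Choose an orthonormal basis such that each of them is spanned by
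basis vectors, and let $w_i=w(e_i)$.
The positive definite matrix $\Lambda_\mu^{-1/2}X(\mu)\Lambda_\mu^{-1/2}$ has
bounded diagonal and is semialgebraic, so it converges to some $M\succeq0$.
It suffices to show that $M\succ0$.

By \eqref{eq:cross}, $\ip{X(\mu/2)}{S(\mu)}\le c\mu$.
Since $S(\mu)=\mu X(\mu)^{-1}$, this implies $X(\mu/2)\preceq cX(\mu)$.
In the limit, $EME\preceq cM$ with $E=\Lambda_{1/2}^{1/2}$, so $\Null(M)$ is
invariant under $E$.
If $\Null(M)\ne\{0\}$, it contains an eigenvector $u$ of $E$, that is, a
combination of basis vectors with one common exponent $a$.
Then $\mu^{-a}u^\tran X(\mu)u\to u^\tran Mu=0$, so $w(u)>a$.
By the choice of the basis, $u$ is also a combination of basis vectors with
exponents larger than $a$, a contradiction.
\end{proof}

Orthogonal changes of basis commute with \eqref{eq:pdhg}, so we work in this
basis in Sections~\ref{sec:static} and~\ref{sec:pdhg}.
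We measure a triple against the path by
\[
\Phi_\mu(\zeta)=\sum_{i=1}^n\big(\mu^{-w_i}X_{ii}+\mu^{w_i-1}S_{ii}\big).
\]
For $\zeta$ in a bounded set, Lemma~\ref{lem:diag} and \eqref{eq:cross} give
\begin{equation}\label{eq:Phi}
\mu\,\Phi_\mu(\zeta)\le c\big(\ip{X}{S(\mu)}+\ip{X(\mu)}{S}\big)
\le c\big(\mu+\ip XS+\|f(\zeta)\|\big).
\end{equation}

Let $B=\{i\mid w_i=0\}$, $N=\{i\mid w_i=1\}$, $T=[n]\setminus(B\cup N)$, and
$d_0=|T|$.  At a KKT point, $\Phi_\mu$ stays bounded as $\mu\downarrow0$.
Hence $X$ is supported on $B$ and $S$ is supported on $N$ at every KKT point.
The limit $\zeta^\circ=(X^\circ,y^\circ,S^\circ)$ of the path is a KKT point,
and by Lemma~\ref{lem:diag}, $X^\circ$ is positive definite on $B$ and
$S^\circ$ is positive definite on $N$.
Thus $d_0$ is the least value of $n-\rank X-\rank S$ on $\Omega_\star$.
In particular, $d\ge d_0$.

\subsection{Gaps between the exponents}

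A wide gap between two consecutive exponents would allow us to round a point
of the path to a KKT point of too large a rank.

\begin{lemma}\label{lem:gap}
For every $i\in T$, there are $i',i''\in[n]$ with
\[
w_i<w_{i'}\le2w_i,\qquad 1-w_i<1-w_{i''}\le2(1-w_i).
\]
\end{lemma}
\begin{proof}
Let $a=w_i\in(0,1)$, and suppose that no exponent lies in $(a,2a]$.
Let $J=\{l\mid w_l\le a\}$, and obtain $Y(\mu)$ from $X(\mu)$ by setting all
entries outside $J\times J$ to zero.
Each of these entries is $O(\mu^{w_l/2})$ for some $w_l>2a$.
Hence $\cA Y(\mu)-b=o(\mu^a)$.
The linear equation $\cA Y=b$ has a solution supported on $J$, namely
$X^\circ$.  It therefore has such a solution $Y$ with $Y-Y(\mu)=o(\mu^a)$.
The $J\times J$ block of $Y(\mu)$ is at least $c^{-1}\mu^aI$, so $Y$ is
positive definite on $J$ for small $\mu$.
Since $J\cap N=\emptyset$, the triple $(Y,y^\circ,S^\circ)$ is a KKT point.
But $Y_{ii}>0$ and $i\notin B$, a contradiction.

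The index $i''$ is obtained in the same way from $S(\mu)$, the set
$\{l\mid w_l\ge a\}$, and the equation $\cA^\ast y+S=C$.
\end{proof}

Let $a_1\ge\cdots\ge a_{d_0}$ be the numbers $\min\{w_i,1-w_i\}$, $i\in T$,
listed with multiplicity.  Set $\omega=a_{d_0}$ if $d_0\ge1$, and $\omega=1$
if $d_0=0$.

\begin{lemma}\label{lem:third}
If $d_0\ge1$, then $1/3\le a_1\le1/2$, and
\[
a_j\ge2^{1-j}(1-a_1)\ge2^{-j}\quad(2\le j\le d_0),\qquad
\omega\ge2^{1-d_0}(1-a_1).
\]
In all cases, $\omega\ge2^{-d_0}$.
\end{lemma}
\begin{proof}
The conclusion of Lemma~\ref{lem:gap} is symmetric under $w\mapsto1-w$, so we
may assume that $a_1$ is itself one of the exponents.
Let $w'$ be the next larger exponent.
No exponent lies strictly between $a_1$ and $1-a_1$, so Lemma~\ref{lem:gap}
gives $1-a_1\le w'\le2a_1$.  Hence $a_1\ge1/3$.

Next, $a_{j+1}\ge a_j/2$ for all $j<d_0$.  Otherwise, Lemma~\ref{lem:gap},
applied to an index at which $a_{j+1}$ is attained, would produce a value of
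$\min\{w_i,1-w_i\}$ strictly between $a_{j+1}$ and $a_j$.
This proves all claims if $a_1=1/2$.

If $a_1<1/2$, then $1/2<w'<1$, so $d_0\ge2$ and $a_2\ge1-w'$.
All exponents below $w'$ are at most $a_1$.  The second part of
Lemma~\ref{lem:gap} therefore gives $1-a_1\le2(1-w')$.
Thus $a_2\ge(1-a_1)/2$, and the claims again follow from $a_{j+1}\ge a_j/2$.
\end{proof}

\subsection{Eigenvalue and distance bounds}

The function $\Phi_\mu$ controls both the small eigenvalues and the distance
to the KKT set, with very different powers of $\mu$.

\begin{proposition}\label{prop:static}
For all triples $\zeta$ in a bounded set and all $\mu\in(0,1]$,
\begin{enumerate}[label=(\alph*)]
\item $\gamma_j(X+S)\le\mu^{a_j}\Phi_\mu(\zeta)$ for $1\le j\le d_0$;
\item $\dist(\zeta,\Omega_\star)^2\le
c\big(\mu^\omega\Phi_\mu(\zeta)+\|f(\zeta)\|^2\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) There are $j$ indices with $a_j\le w_i\le1-a_j$.
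The principal submatrix of $X+S$ on these indices is positive semidefinite
with trace at most $\mu^{a_j}\Phi_\mu(\zeta)$.
The claim follows from the Courant--Fischer theorem.

(b) We use the rounding argument of \cite{Stu00}.
Let $\epsilon=(\mu^\omega\Phi_\mu(\zeta))^{1/2}+\|f(\zeta)\|$.
Then $X_{ii}\le\epsilon^2$ for $i\notin B$, and $S_{ii}\le\epsilon^2$ for
$i\notin N$.  Since $X$ and $S$ are bounded and positive semidefinite, their
entries outside $B\times B$ and $N\times N$, respectively, are $O(\epsilon)$.
Consider the affine set on which $f=0$, $X$ is supported on $B$, and $S$ is
supported on $N$.  It contains $\zeta^\circ$, and $\zeta$ violates its
defining equations by $O(\epsilon)$.
So the projection $\zeta'$ of $\zeta$ onto this set is bounded and satisfies
$\|\zeta'-\zeta\|\le c\epsilon$.  In particular,
$X',S'\succeq-c\epsilon I$.
For a sufficiently large constant $c'$, the point
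$(\zeta'+c'\epsilon\zeta^\circ)/(1+c'\epsilon)$ lies in $\Omega_\star$.
Its distance from $\zeta$ is $O(\epsilon)$.
\end{proof}

\begin{corollary}[Cube-root bound for approximate KKT points]\label{cor:static}
If \eqref{eq:sdp} has no strictly complementary KKT point, then all triples
in a bounded set satisfy
\[
\lambda_{\min}(X+S)\le c\big(\ip XS+\|f(\zeta)\|\big)^{1/3}.
\]
\end{corollary}
\begin{proof}
Let $\mu=\ip XS+\|f(\zeta)\|$.  The claim is clear if $\mu=0$ or $\mu>1$.
Otherwise $\Phi_\mu(\zeta)\le c$ by \eqref{eq:Phi}, and
Proposition~\ref{prop:static}(a) applies with $a_1\ge1/3$.
\end{proof}

\section{The small eigenvalues of the PDHG iterates}\label{sec:pdhg}

We now fix a PDHG sequence.  Its limit need not have maximal rank, so both
$d=d_0$ and $d>d_0$ must be considered.
Section~\ref{sec:last} bounds the eigenvalues in terms of the residual, and
Section~\ref{sec:time} in terms of the iteration count.

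\subsection{The last iterate}\label{sec:last}

\begin{theorem}[Cube-root law]\label{thm:last}
Suppose Assumption~\ref{asp} holds.  Let $\beta_1=1/3$ and $\beta_j=2^{-j}$
for $j\ge2$.  For every PDHG sequence, there is $c>0$ such that
\[
|\gamma_j(Z_k)-\gamma_j(Z_\star)|\le c\,\delta_k^{\beta_j}
\qquad\text{for all }k\ge0\text{ and }j\in[n].
\]
\end{theorem}
\begin{proof}
If $\delta_k=0$, then $\zeta_{k+1}$ is a KKT point by \eqref{eq:triple}, so
it equals $\zeta_\star$ and $Z_k=Z_\star$.
If $\delta_k>1$, the claim follows from boundedness.
In the remaining case, let $\mu=\delta_k$.
Then $\Phi_\mu(\zeta_{k+1})\le c$ by \eqref{eq:triple} and \eqref{eq:Phi}.

For $j\le d_0$, we have $\gamma_j(Z_\star)=0$.
Proposition~\ref{prop:static}(a) gives $\gamma_j(Z_k)\le c\delta_k^{a_j}$,
and $a_j\ge\beta_j$ by Lemma~\ref{lem:third}.

For $j>d_0$, we use Weyl's inequality.  By \eqref{eq:h} and
Proposition~\ref{prop:static}(b),
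\[
\|Z_k-Z_\star\|_\fro\le c(\delta_k+h_{k+1})
\le c\big(\delta_k+\dist(\zeta_{k+1},\Omega_\star)\big)
\le c\,\delta_k^{\omega/2},
\]
and $\omega/2\ge2^{-d_0-1}\ge2^{-j}\ge\beta_j$.
\end{proof}

\begin{corollary}[A test for strict complementarity]\label{cor:test}
Suppose Assumption~\ref{asp} holds, and let $0<\beta<1/3$.
For every PDHG sequence and all sufficiently large $k$,
\[
\gamma_1(Z_k)>\delta_k^\beta
\qquad\Longleftrightarrow\qquad
\text{the limit is strictly complementary.}
\]
\end{corollary}
\begin{proof}
If $\gamma_1(Z_\star)>0$, the inequality eventually holds because
$\delta_k\to0$.  If $\gamma_1(Z_\star)=0$, then
$\gamma_1(Z_k)\le c\delta_k^{1/3}\le\delta_k^\beta$ for large $k$.
\end{proof}

In the same way, comparing $\gamma_j(Z_k)$ with $\delta_k^\beta$ for
$0<\beta<\beta_j$ eventually decides whether $d<j$.

\subsection{The rate in the iteration count}\label{sec:time}

The general bound $\delta_k=O(k^{-1/2})$ for firmly nonexpansive iterations
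turns Theorem~\ref{thm:last} into the rate $O(k^{-1/6})$ for $\gamma_1$.
The exact exponents require two further observations.
First, $\Phi_\mu$ is linear, so its average along the iterates obeys the
telescoping estimate behind the ergodic rate of PDHG \cite{CP11}.
Second, if $d=d_0$, the comparison path can be moved so that it ends at
$z_\star$.  The error then enters the estimate squared.  Accordingly, set
\[
\chi=\begin{cases}2&\text{if }d=d_0,\\ 1&\text{if }d>d_0,\end{cases}
\qquad \nu=\frac{\chi\omega}2,\qquad
\Psi_k(\mu)=\frac1k\sum_{i=k+1}^{2k}\Phi_\mu(\zeta_i).
\]

\begin{lemma}\label{lem:average}
For all $k\ge1$ and $\mu\in(0,1]$,
\begin{equation}\label{eq:average}
\Psi_k(\mu)\le c\Big(1+\frac{h_k^\chi+\mu^\nu}{k\mu}\Big),\qquad
h_{2k}^2\le c\Big(\mu^\omega\Psi_k(\mu)+\frac{h_k^2}k\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta'=\zeta'(\mu)$ be any bounded family of triples with
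\begin{equation}\label{eq:ref}
c^{-1}X(\mu)\preceq X'\preceq cX(\mu),\qquad
c^{-1}S(\mu)\preceq S'\preceq cS(\mu),\qquad \|f(\zeta')\|\le c\mu .
\end{equation}
Then $\ip{X'}{S'}\le c\mu$.  The first inequality in \eqref{eq:Phi}, together
with \eqref{eq:cross} and \eqref{eq:triple}, gives
\begin{align*}
c^{-1}\mu\,\Phi_\mu(\zeta_i)\le\ip{X_i}{S'}+\ip{X'}{\Shat_i}
&\le c\mu+\ip{z_{i-1}-z_i}{z_i-z'}_P\\
&\le c\mu+\tfrac12\|z_{i-1}-z'\|_P^2-\tfrac12\|z_i-z'\|_P^2 .
\end{align*}
Summing over $k<i\le2k$ and using $h_{2k}\le h_k$, we obtain
\begin{equation}\label{eq:telescope}
\Psi_k(\mu)\le c+\frac{c}{k\mu}\,h_k\big(h_k+\|z'-z_\star\|_P\big).
\end{equation}
The choice $\zeta'=\zeta(\mu)$ proves the first bound in \eqref{eq:average}
when $\chi=1$.

Now let $d=d_0$, so that $X_\star$ is positive definite on $B$ and $S_\star$
is positive definite on $N$.
Let $\bar\zeta(\mu)$ be the KKT point nearest to $\zeta(\mu)$.
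Since $\Phi_\mu(\zeta(\mu))\le c$, Proposition~\ref{prop:static}(b) gives
$\|\zeta(\mu)-\bar\zeta(\mu)\|\le c\mu^{\omega/2}$.
The matrices $\bar X(\mu)$ and $\bar S(\mu)$ are bounded and supported on $B$
and $N$.  Hence there is $\eta>0$ with $X_\star\succeq\eta\bar X(\mu)$ and
$S_\star\succeq\eta\bar S(\mu)$ for all $\mu$.  Take
\[
\zeta'=\zeta_\star+\eta\big(\zeta(\mu)-\bar\zeta(\mu)\big).
\]
By Lemma~\ref{lem:diag},
$\eta X(\mu)\preceq X'\preceq X_\star+\eta X(\mu)\preceq cX(\mu)$, and
likewise for $S'$.  Moreover, $f(\zeta')=\eta f(\zeta(\mu))$.
Thus \eqref{eq:ref} holds and $\|z'-z_\star\|_P\le c\mu^{\omega/2}$.
Now \eqref{eq:telescope} proves the first bound when $\chi=2$.

For the second bound, \eqref{eq:h} and Proposition~\ref{prop:static}(b) give
$h_{2k}^2\le h_i^2\le c(\mu^\omega\Phi_\mu(\zeta_i)+\delta_{i-1}^2)$ for
$k<i\le2k$.  Average over $i$ and use $\sum_{i\ge k}\delta_i^2\le h_k^2$.
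\end{proof}

\begin{theorem}[Decay of the vanishing eigenvalues]\label{thm:time}
Suppose Assumption~\ref{asp} holds and the limit of a PDHG sequence has
$d=n-\rank X_\star-\rank S_\star\ge1$.
Then, with $\theta_{j,d}$ as in \eqref{eq:theta},
\[
\frac1k\sum_{i=k}^{2k-1}\gamma_j(Z_i)=O(k^{-\theta_{j,d}})
\qquad\text{for }1\le j\le d .
\]
Moreover, $\|z_k-z_\star\|=O(k^{-1/(2^{d+1}-2)})$.
\end{theorem}
\begin{proof}
If $d=d_0$, then $\nu=\omega\le1/2$.  If $d>d_0$, then $\nu=\omega/2\le1/2$.
In both cases, Lemma~\ref{lem:third} gives
\begin{equation}\label{eq:nu}
\nu\ge2^{-d},\qquad\text{and}\qquad
\nu\ge2^{1-d}(1-a_1)\quad\text{if }d_0\ge1 .
\end{equation}
Let $\mu_k=k^{-1/(1-\nu)}$ and $u_k=\max\{1,h_k^\chi/\mu_k^\nu\}$.
We first show that $u_k$ is bounded.  Apply Lemma~\ref{lem:average} with
\[
\mu=u_k\mu_k=\max\{\mu_k,\,h_k^\chi/k\},
\]
which is at most one for large $k$.
Both $h_k^\chi$ and $\mu^\nu$ are at most $k\mu$, so $\Psi_k(\mu)\le c$.
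Also $h_k^2/k\le c\mu\le c\mu^\omega$, so $h_{2k}^2\le c\mu^\omega$.
Equivalently, $h_{2k}^\chi\le c\,u_k^\nu\mu_k^\nu$.
Since $\mu_k\le4\mu_{2k}$ and $\nu\le1/2$, this gives
$u_{2k}\le c\sqrt{u_k}$.
Hence $u_k$ is bounded along the powers of two.
It is then bounded for all $k$, because $h_k$ is nonincreasing.
It follows from this and \eqref{eq:average} that
\[
h_k\le c\mu_k^{\omega/2},\qquad \Psi_k(\mu_k)\le c .
\]
We use Proposition~\ref{prop:static}(a) for $j\le d_0$.
For $d_0<j\le d$, we use $\gamma_j(Z_\star)=0$, Weyl's inequality, and
\eqref{eq:h}.  This gives
\[
\frac1k\sum_{i=k}^{2k-1}\gamma_j(Z_i)\le
\begin{cases}
c\,k^{-a_j/(1-\nu)}&\text{if }j\le d_0,\\
c\,k^{-(\omega/2)/(1-\nu)}&\text{if }d_0<j\le d .
\end{cases}
\]
It remains to compare these exponents with $\theta_{j,d}$.
\begin{itemize}
\item \textit{Case 1: $j\ge2$.}
By Lemma~\ref{lem:third}, the numerator $a_j$ or $\omega/2$ is at least
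$2^{-j}$.  By \eqref{eq:nu}, the exponent is at least
$2^{-j}/(1-2^{-d})=\theta_{j,d}$.
\item \textit{Case 2: $j=1$ and $d_0=0$.}
Here $\omega=1$ and $\nu=1/2$, so the exponent is $1\ge\theta_{1,d}$.
\item \textit{Case 3: $j=1$ and $d_0\ge1$.}
Let $\kappa=2^{1-d}\le1$.  By \eqref{eq:nu} and $a_1\ge1/3$,
\[
\frac{1-\nu}{a_1}\le\frac{1-\kappa}{a_1}+\kappa\le3-2\kappa
=\frac1{\theta_{1,d}} .
\]
\end{itemize}
Finally, $\|z_{k+1}-z_\star\|\le ch_k$ by \eqref{eq:fejer}, and
$(\omega/2)/(1-\nu)\ge2^{-d-1}/(1-2^{-d})=1/(2^{d+1}-2)$.
\end{proof}

Since $\theta_{1,d}>1/3$, every PDHG sequence falls into one of two cases.
Either $\gamma_1(Z_k)$ has a positive limit, or its average over the second
half of the run is $o(k^{-1/3})$.

\section{Examples attaining the exponents}\label{sec:examples}

Exponents $w_i$ of the right size do not by themselves make the bounds sharp.
The matrices $X_k$ and $\Shat_k$ are exactly complementary, and the dynamics
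decides which of the two carries each eigenvalue of $Z_k$.
To attain $1/3$, the direction with $w_i=1/3$ must be carried by $X_k$ and
the direction with $w_i=2/3$ by $\Shat_k$.
We enforce this by building the SDP around a prescribed complementary pair
$(G,H)$.  The construction combines the repeated squaring in
\cite{Stu00} and \cite[Example~3.3]{dK02} with a sum-of-squares
representation of the arithmetic--geometric mean polynomial $t^p-pt+p-1$;
see \cite{Rez89} for such representations.

\begin{example}\label{ex}
Let $\ell\in\{2,3\}$, $d\ge\ell-1$, $q=2^{d+1-\ell}$, and $p=2\ell q$.
Label the rows and columns of matrices of order $n=d+2$ by the integers in
\[
\cI=\{0\}\cup L\cup\{q,2q,\ldots,\ell q\},\qquad L=\{1,2,4,\ldots,q/2\},
\]
where $L=\emptyset$ if $q=1$.  On the labels $0,q,\ldots,\ell q$, define
\[
\begin{array}{llll}
\ell=2:& G_0=\begin{bmatrix}1&1&1\\1&1&1\\1&1&1\end{bmatrix},
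& u=(1,-1,0), & v=(1,0,-1),\\[4ex]
\ell=3:& G_0=\dfrac12\begin{bmatrix}2&1&1&0\\1&1&0&1\\1&0&1&-1\\0&1&-1&2
\end{bmatrix},\quad
& u=(1,-1,-1,0),\quad & v=(1,-2,0,1).
\end{array}
\]
Extend $G_0$ by zeros, put $u_i=v_i=-1$ for $i\in L$, and let
\[
G=G_0+\sum_{i\in L}\frac{p}{2i(2\ell-1)}(e_0+e_i)(e_0+e_i)^\tran,\qquad
H=(2\ell-2)uu^\tran+vv^\tran .
\]
We say that position $(i,j)$ has \emph{degree} $i+j$.  The matrix $W^{[g]}$
is obtained from $W$ by keeping only its entries of degree $g$.  The SDP is
\[
\begin{array}{ll}
\text{minimize}& X_{\ell q,\ell q}\\
\text{subject to}& X\in G^{[0]}+\cL,\;\; X\succeq0,
\end{array}
\qquad\text{where }\cL=\Span\{G^{[g]}\mid g\ge1\}.
\]
Here $\cA$ is any surjective map with nullspace $\cL$, $b=\cA G^{[0]}$, and
$C=H^{[p]}$.  The triple $(X_\star,y_\star,S_\star)=(G^{[0]},0,C)$ is a KKT
point with $n-\rank X_\star-\rank S_\star=d$.
\end{example}

For $(\ell,d)=(2,1)$, this is \cite[Example~6.1]{Jia26} up to a sign.
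For $(\ell,d)=(3,2)$, it is the $4\times4$ problem of minimizing $X_{33}$
subject to $X_{00}=1$, $X_{11}=X_{02}$, $X_{22}=X_{13}$, and
$X_{03}=X_{12}=0$.

\begin{theorem}\label{thm:sharp}
Consider Example~\ref{ex} with any stepsizes satisfying
$\tau\sigma\|\cA\|^2\le1$.  There is an open set of starting points, with
$z_\star$ in its closure, from which PDHG converges to $z_\star$ and
\[
\|z_k-z_\star\|=\Theta(\alpha_k),\qquad \delta_k=\Theta(\alpha_k^{p-1}),
\qquad\text{where }\alpha_k=\Theta(k^{-1/(p-2)}).
\]
If $\ell=3$, then $\gamma_1(Z_k)=\Theta(\alpha_k^{p/3})$.
If $\ell=2$, then $\gamma_j(Z_k)=\Theta(\alpha_k^{p/2^j})$ for $1\le j\le d$.
\end{theorem}

We prove the theorem in Appendix~\ref{app}.  It shows that the results of
Section~\ref{sec:pdhg} are sharp.

\begin{corollary}[Optimality of the exponents]\label{cor:sharp}
Every exponent in Theorem~\ref{thm:time} is attained by an SDP of order
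$d+2$.  Theorem~\ref{thm:last} is false if any $\beta_j$ is increased, and
Corollary~\ref{cor:test} is false for every $\beta>1/3$.
\end{corollary}
\begin{proof}
For $\ell=3$, we have $p=3\cdot2^{d-1}$ and $p/(3(p-2))=\theta_{1,d}$.
This covers $j=1$ and $d\ge2$.
For $\ell=2$, we have $p=2^{d+1}$, and $p/(2^j(p-2))=\theta_{j,d}$ if
$j\ge2$ or $j=d=1$.  In this family, the error is
$\Theta(k^{-1/(2^{d+1}-2)})$.
Taking $\ell=3$ for $j=1$ and $\ell=2$ for $j\ge2$, we also get
$\gamma_j(Z_k)=\Theta(\delta_k^{\beta_jp/(p-1)})$ and $\gamma_j(Z_\star)=0$.
Given $\beta>\beta_j$, it follows that
$\gamma_j(Z_k)/\delta_k^\beta\to\infty$ once $d$ is large enough.
\end{proof}

The $4\times4$ problem above has $\gamma_1(Z_k)=\Theta(\delta_k^{2/5})$, so
it already rules out a square-root law.
For $\ell=3$ and $n=20$, the error is $\Theta(k^{-1/393214})$, while
$\gamma_1(Z_k)=o(k^{-1/3})$.

\section{Conclusion}\label{sec:conclusion}

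The smallest absolute eigenvalue of the PDHG iterate does not share the
exponential loss in the error bounds for SDP.
It is accurate to the cube root of the residual, whatever the dimension and
the singularity degree.  For the $j$th smallest eigenvalue, the loss is
exponential in $j$ rather than in $n$.
We also found the exact worst-case exponents in the iteration count, for
every $j$ and every rank deficiency of the limit.

The results have two limitations.
First, the constants depend on the instance, so Corollary~\ref{cor:test} does
not say when the test becomes correct.
Second, Theorem~\ref{thm:time} bounds an average over iterations.
The lower bounds in Theorem~\ref{thm:sharp} hold at every iteration, but we
have not shown that the average can be dropped from the upper bound.

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app}

As in \cite[Appendix~A]{Jia26}, we show that the iterates stay near a curve
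parametrized by one off-diagonal entry.
The proof there expands the PDHG map around the solution, which is possible
because the iterates have rank one.
Here the iterates can have positive eigenvalues that tend to zero.
We therefore rescale the matrices and use compactness, together with the
decrease of the residual.

\subsection{The pair $(G,H)$}

Let $i_1=(\ell-1)q$ and $i_2=\ell q$ be the two largest labels, and let
$\cI_0=\cI\setminus\{i_1,i_2\}$.
For $\ell=3$, $2G_0$ is the Gram matrix of $(1,1)$, $(1,0)$, $(0,1)$,
$(1,-1)$.  In both cases, $G\succeq0$, $Gu=Gv=0$, and $G$ is positive
definite on $\cI_0$.  Moreover, $u_{i_1}v_{i_2}\ne0$ and $u_{i_2}=v_{i_1}=0$.
Hence $\Null(G)=\Range(H)=\Span\{u,v\}$, and $H$ is positive definite on
$\{i_1,i_2\}$.  Direct calculation gives
\begin{equation}\label{eq:poly}
\sum_g\ip{G^{[g]}}{H}\,t^g
=(t^{p}-2\ell t^q+2\ell-1)+\sum_{i\in L}\frac p{2i}(1-t^i)^2
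=t^p-pt+p-1,
\end{equation}
where the first bracket comes from $G_0$ and the sum telescopes.

Both $\cL$ and $\cL^\perp=\Range(\cA^\ast)$ are closed under
$W\mapsto W^{[g]}$.  Up to symmetry, the only positions of degree $1$ or of
degree at least $p-q$ are $(0,1)$, $(i_1,i_2)$, and $(i_2,i_2)$.
They have distinct degrees, and $G$ is nonzero at each of them.  Therefore
\begin{equation}\label{eq:free}
W^{[1]}=W^{[p-1]}=W^{[p]}=0\qquad\text{for all }W\in\cL^\perp .
\end{equation}
In particular, $H^{[1]}\in\cL$.  By \eqref{eq:poly}, $H^{[g]}\in\cL^\perp$
for $g\notin\{1,p\}$, and $2G_{01}H_{01}=-p$.

\begin{lemma}\label{lem:rigid}
Each of the following conditions on $W\in\symm^n$ implies $W=0$.
\begin{enumerate}[label=(\alph*)]
\item $WH=0$, $W_{01}=0$, and $W^{[g]}\in\cL$ for all $g\le p/2$.
\item $WG=0$, and $\ip W{G^{[g]}}=0$ for all $g\ge p/2$.
\item $W\succeq0$, $W_{i_2i_2}=0$, and $W\in\cL$.
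\item $W\succeq0$, $W_{00}=0$, and $\ip W{G^{[g]}}=0$ for all $g\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $Wu=Wv=0$.  For $i+j\le p/2$, write $W_{ij}=x_{i+j}G_{ij}$, with
$x_0=x_1=0$.  Since $u_{i_2}=0$, the rows of $Wu=0$ with labels in
$\{0\}\cup L$ involve only such entries.
Row $i\in L$ reads $x_i=x_{2i}$, so $x_1=x_2=x_4=\cdots=x_q=0$.
If $\ell=3$, row $0$ then gives $x_{2q}=0$.
In both cases, the $\cI_0\times\cI_0$ block of $W$ vanishes.
The vectors $u$, $v$, and $e_i$, $i\in\cI_0$, form a basis, so $W=0$.

(b) Write $W=x_1uu^\tran+x_2(uv^\tran+vu^\tran)+x_3vv^\tran$.
The equations for $g=p$, $g=p-q$, and $g=p-2q\ge p/2$ give, in this order,
$x_3=0$, $x_2=0$, and $x_1=0$.

(c) Since $W_{00}=W_{i_2i_2}=0$, the first and last rows of $W$ vanish.
Every nonzero $G^{[g]}$ has a nonzero entry in one of these rows, so $W=0$.

(d) The equation for $g=p$ gives $W_{i_2i_2}=0$, so again the first and last
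rows of $W$ vanish.  Deleting these rows and columns from $G$ leaves a
positive diagonal matrix.  The equation for $g=2i$ thus gives $W_{ii}=0$ for
every remaining label $i$.
\end{proof}

\subsection{Rescaling}

For $\alpha\in(0,1]$, let $D_\alpha=\diag(\alpha^i)_{i\in\cI}$, and rescale a
triple by
\[
\Xt=D_\alpha^{-1}XD_\alpha^{-1}=\sum_g\alpha^{-g}X^{[g]},\qquad
\St=\alpha^{-p}D_\alpha SD_\alpha=\sum_g\alpha^{g-p}S^{[g]} .
\]
The rescaling fixes $X_\star$ and $S_\star$, and it multiplies inner products
$\ip X{S'}$ by $\alpha^{-p}$.  Below, constants do not depend on $\alpha$.

Let $\zeta,\zeta'$ be triples, and let $\epsilon=\|f(\zeta)-f(\zeta')\|$.
Then $X-X'$ is within $c\epsilon$ of $\cL$, and $S-S'$ is within $\epsilon$
of $\cL^\perp$.  Hence
\begin{equation}\label{eq:scaled}
\dist\big((\Xt-\Xt')^{[g]},\cL\big)\le c\alpha^{-g}\epsilon\quad(g\ge0),\qquad
|\ip{\St-\St'}{G^{[g]}}|\le c\alpha^{g-p}\epsilon\quad(g\ge1).
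\end{equation}
By \eqref{eq:free}, the distance on the left is zero for $g\ge p-1$.
We also have
\begin{equation}\label{eq:unscaled}
\big\|z-z'-\big((X-X')^{[1]},0\big)\big\|
\le c\epsilon+c\alpha^2\big(\|\Xt-\Xt'\|_\fro+\|\St-\St'\|_\fro\big).
\end{equation}
Indeed, $(X-X')^{[0]}=O(\epsilon)$, and the parts of $X-X'$ of degree at
least two carry a factor $\alpha^2$.
The matrix $\cA^\ast(y-y')$ is within $\epsilon$ of $S'-S$.
By \eqref{eq:free}, it has only parts of degree at most $p-2$, and these
parts of $S'-S$ also carry a factor $\alpha^2$.

Fix $K>0$, and let $\cQ_\alpha$ be the set of triples with
\[
\ip XS=0,\qquad \|f(\zeta)\|\le K\alpha^{p-1},\qquad
\|z-z_\star\|\le K\alpha,\qquad |X_{01}-\alpha G_{01}|\le K\alpha^{p-1}.
\]

\begin{lemma}\label{lem:tube}
For fixed $K,K'>0$, the following hold uniformly as $\alpha\downarrow0$.
\begin{enumerate}[label=(\alph*)]
\item If $\zeta\in\cQ_\alpha$, then $\Xt=G+o(1)$ and $\St=H+o(1)$.
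\item If $\zeta,\zeta'\in\cQ_\alpha$ and
$\|f(\zeta)-f(\zeta')\|^2+\ip X{S'}+\ip{X'}S\le K'\alpha^{3p-4}$, then
\[
z-z'=\big((X-X')^{[1]},0\big)+O(\alpha^p).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider any sequence of such triples with $\alpha\to0$.
By \eqref{eq:cross} with $\zeta'=\zeta_\star$, we have
$\Xt_{i_2i_2}+G_{00}\St_{00}\le K^2$.
By \eqref{eq:scaled} with $\zeta'=\zeta_\star$,
\[
\dist(\Xt-G^{[0]},\cL)=O(\alpha),\qquad
\ip{\St-C}{G^{[g]}}=O(\alpha)\quad(g\ge2).
\]
If $\Xt$ or $\St$ were unbounded, a limit point of $\Xt/\|\Xt\|_\fro$ or
$\St/\|\St\|_\fro$ along a divergent subsequence would contradict
Lemma~\ref{lem:rigid}(c) or~(d).
So both are bounded.  Let $(G+U,H+V)$ be a limit point of $(\Xt,\St)$.
Then $U\in\cL$ and $U_{01}=0$.  By \eqref{eq:poly}, $\ip V{G^{[g]}}=0$ for
$g\ge2$.  Hence $\ip UV=0$.  Since $\ip{G+U}{H+V}=\ip GH=0$, it follows that
\[
\ip{G+U}{H}+\ip{G}{H+V}=0 .
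\]
All four matrices are positive semidefinite, so $(G+U)H=0$ and $(H+V)G=0$.
Thus $UH=0$ and $VG=0$, and Lemma~\ref{lem:rigid}(a) and~(b) give $U=V=0$.

(b) Let $U=\Xt'-\Xt$ and $V=\St'-\St$.  Since $\Xt\St=0$,
\[
\|U\St\|_\fro^2=\|\Xt'\St\|_\fro^2
\le\lambda_{\max}(\Xt')\lambda_{\max}(\St)\ip{\Xt'}{\St}=O(\alpha^{2p-4}).
\]
By part (a), $\|UH\|_\fro\le O(\alpha^{p-2})+o(1)\|U\|_\fro$.
Also $U_{01}=O(\alpha^{p-2})$.  Since $\epsilon=O(\alpha^{3p/2-2})$,
\eqref{eq:scaled} gives $\dist(U^{[g]},\cL)=O(\alpha^{p-2})$ for $g\le p/2$.
By Lemma~\ref{lem:rigid}(a), the function
\[
W\mapsto\|WH\|_\fro+|W_{01}|+\sum_{g\le p/2}\dist(W^{[g]},\cL)
\]
is a norm.  Hence $\|U\|_\fro\le O(\alpha^{p-2})+o(1)\|U\|_\fro$, and so
$U=O(\alpha^{p-2})$.

Likewise, $\|VG\|_\fro\le O(\alpha^{p-2})+o(1)\|V\|_\fro$, and
\eqref{eq:scaled} gives $\ip V{G^{[g]}}=O(\alpha^{p-2})$ for $g\ge p/2$.
Lemma~\ref{lem:rigid}(b) yields $V=O(\alpha^{p-2})$.
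The claim now follows from \eqref{eq:unscaled}, because $3p/2-2\ge p$.
\end{proof}

\subsection{An invariant region}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\alpha_k=(X_k)_{01}/G_{01}$, and define the positive constants
\[
c_1=-\tau H_{01}/G_{01},\qquad c_2=\sqrt\tau\,\|H^{[1]}\|_\fro,\qquad
c_3=\|G^{[1]}\|_\fro .
\]
We show that, for sufficiently small $\bar\alpha>0$, the conditions
\begin{equation}\label{eq:region}
0<\alpha_k<\bar\alpha,\qquad \delta_{k-1}<2c_2\alpha_k^{p-1},\qquad
\|z_k-z_\star\|<2c_3\alpha_k
\end{equation}
pass from any $k\ge1$ to $k+1$.

\textit{Invariance.}
Assume \eqref{eq:region}, and write $\alpha=\alpha_k$ and
$\Delta_k=z_{k+1}-z_k$.  By \eqref{eq:cross} and \eqref{eq:triple},
$\ip{\Delta_{k-1}-\Delta_k}{\Delta_k}_P
=\ip{X_k}{\Shat_{k+1}}+\ip{X_{k+1}}{\Shat_k}$.  Therefore
\begin{equation}\label{eq:energy}
\delta_{k-1}^2-\delta_k^2=\|\Delta_{k-1}-\Delta_k\|_P^2
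+2\ip{X_k}{\Shat_{k+1}}+2\ip{X_{k+1}}{\Shat_k}.
\end{equation}
In particular, $\delta_k\le\delta_{k-1}$.
Also $\|\Delta_k\|\le c\delta_{k-1}$ by \eqref{eq:fejer}.
Hence $\zeta_k,\zeta_{k+1}\in\cQ_\alpha$, for a constant $K$ that depends
only on the data and the stepsizes.
By \eqref{eq:free}, $(C-\cA^\ast y_k)^{[1]}=0$.
The definition of $\Shat_{k+1}$ and Lemma~\ref{lem:tube}(a) then give
\begin{equation}\label{eq:alpha}
(X_{k+1}-X_k)^{[1]}=\tau\Shat_{k+1}^{[1]}
=\tau\alpha^{p-1}\big(H^{[1]}+o(1)\big),\qquad
\alpha_{k+1}=\alpha-(c_1+o(1))\alpha^{p-1}.
\end{equation}
By \eqref{eq:unscaled} with $\zeta'=\zeta_\star$, we have
$\|z_{k+1}-z_\star\|=c_3\alpha+O(\alpha^2)$.
So the first and third conditions in \eqref{eq:region} hold at $k+1$ if
$\bar\alpha$ is small.

Suppose that the second fails, that is, $\delta_k\ge2c_2\alpha_{k+1}^{p-1}$.
Then
\[
\delta_{k-1}^2-\delta_k^2\le4c_2^2\big(\alpha^{2p-2}-\alpha_{k+1}^{2p-2}\big)
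=O(\alpha^{3p-4}).
\]
Since $f(\zeta_{k+1})-f(\zeta_k)=P(\Delta_{k-1}-\Delta_k)$,
\eqref{eq:energy} shows that Lemma~\ref{lem:tube}(b) applies to $\zeta_{k+1}$
and $\zeta_k$, with $K'$ depending only on the data and the stepsizes.
Together with \eqref{eq:alpha} and $\|(W,0)\|_P=\tau^{-1/2}\|W\|_\fro$, it
gives $\delta_k=(c_2+o(1))\alpha^{p-1}$.
For small $\bar\alpha$, this contradicts
$\delta_k\ge2c_2\alpha_{k+1}^{p-1}$.

\textit{Starting points.}
For small $\alpha>0$, let $X=D_\alpha GD_\alpha$ and
$S=\alpha^pD_\alpha^{-1}HD_\alpha^{-1}$.  Then $\cA X=b$ and $XS=0$.
Since $H^{[g]}\in\cL^\perp$ for $g\notin\{1,p\}$, there is $y$ with
$C-\cA^\ast y=S-S^{[1]}$, and $y=O(\alpha^2)$ by \eqref{eq:free}.
Start from $z_0=(X-\tau S^{[1]},y)$.
Then $Z_0=X-\tau S$, and $\cA S^{[1]}=0$ gives $z_1=(X,y)$.
Hence $\alpha_1=\alpha$, $\delta_0=c_2\alpha^{p-1}$, and
$\|z_1-z_\star\|=c_3\alpha+O(\alpha^2)$.
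Thus the open set of starting points for which \eqref{eq:region} holds at
$k=1$ has $z_\star$ in its closure.

\textit{Rates.}
For these starting points, \eqref{eq:region} and \eqref{eq:alpha} hold for
all $k\ge1$.  Hence $\alpha_k\downarrow0$ and
$\alpha_{k+1}^{2-p}-\alpha_k^{2-p}\to(p-2)c_1$.
This gives $\alpha_k=\Theta(k^{-1/(p-2)})$ and
$\|z_k-z_\star\|=\Theta(\alpha_k)$.
The first block of $f(\zeta_{k+1})$ has degree-one part
$-\Shat_{k+1}^{[1]}$.  So $\delta_k\ge c^{-1}\alpha_k^{p-1}$, and
$\delta_k=\Theta(\alpha_k^{p-1})$ by \eqref{eq:region}.

By Lemma~\ref{lem:tube}(a), $X_{k+1}\preceq cD_{\alpha_k}^2$, and the
$\cI_0\times\cI_0$ block of $X_{k+1}$ is at least $c^{-1}$ times that of
$D_{\alpha_k}^2$.  By eigenvalue interlacing, the $n-2$ largest eigenvalues
of $X_{k+1}$ are $\Theta(\alpha_k^{2i})$, $i\in\cI_0$.
The same argument on $\{i_1,i_2\}$ shows that the two largest eigenvalues of
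$\Shat_{k+1}$ are $\Theta(1)$ and $\Theta(\alpha_k^{2q})$.
Since $X_{k+1}\Shat_{k+1}=0$, these account for all $n$ eigenvalues of
$Z_k=X_{k+1}-\tau\Shat_{k+1}$.
If $\ell=3$, the largest label in $\cI_0$ is $q$, so the largest power of
$\alpha_k$ that occurs is $2q=p/3$.
If $\ell=2$, then $\cI_0=\{0\}\cup L$, and the positive powers are
$2q,q,\ldots,2$.  These are the numbers $p/2^j$, $1\le j\le d$.
\end{proof}

\end{document}
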